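# Optimal Strategies for a Balls-and-Bins Peeling Game: Complete Recovery with Three Balls, Almost Complete Recovery with Three or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekher, Ocal and Ramchandran asked for the best strategy in a peeling game where each color places $d$ balls in a chosen pattern, and each pattern is rotated by an independent random offset. We study $K$ active colors out of $n\gg K$, with $d$ fixed and $K\to\infty$. For $d=3$ we solve the game: the optimal number of bins for removing every active color with high probability is asymptotically $1.2217\ldots K$, and the fully random strategy attains it. For every $d\ge3$ we also solve the version in which a vanishing fraction of the colors may remain. Its optimum is $K/c_d^*$ bins, where $c_d^*$ is the $d$-XORSAT threshold. This is about $1.089K$ for $d=3$ and $1.003K$ for $d=6$. It is attained by a two-dimensional form of smearing, which acts as spatial coupling without a boundary. We do not determine the optimum for complete recovery when $d\ge4$.

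## 1 Introduction

Our subject is a game proposed by Chandrasekher, Ocal and Ramchandran [1] as a model of sparse recovery from aliased Fourier samples. A player has $n$ colors, with $d$ balls of each, and $M$ bins indexed by $\mathbb Z_M$. A uniformly random set of $K$ colors, hidden from the player, is active.

- **R1)** The player gives each color a *shape*, which is a $d$-subset of $\mathbb Z_M$. The shapes may be random, with any joint law. Each shape is translated by its own independent uniform offset, and one ball goes into each resulting bin.
- **R2)** When an active ball is the only active ball in its bin, its whole color may be removed.
- **R3)** This step, called peeling, is repeated for as long as possible.

Throughout, $d\ge3$ is fixed, $M\to\infty$, $n/K\to\infty$, and $K/M$ tends to a constant $c>0$, the *load*. The questions in [1] are which strategy is best and how few bins it needs.

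Success has two natural meanings. A strategy *wins* if it removes all active colors with probability tending to one. It *almost wins* if the expected fraction of active colors left tends to zero. That fraction is the quantity tracked by density evolution.

For $d=3$, independent uniform shapes win with about $1.222K$ bins, and [1] records this as the best strategy known. For $d=6$ they need $1.570K$ bins, but [1] reports $1.489K$ when some balls are "smeared" over consecutive bins. So structure can help. Table 1 shows how much.

**Table 1.** Thresholds $M/K$.

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Fully random strategy | 1.222 | 1.295 | 1.425 | 1.570 |
| Optimum for winning (Theorem 1) | **1.222** | – | – | – |
| Optimum for almost winning (Theorem 2) | **1.089** | **1.024** | **1.008** | **1.003** |

### 1.1 Related Work

The peeling threshold of the fully random strategy is classical [2], and the XORSAT threshold was established in [3, 4]. Walzer [5] used spatial coupling [6] to build hypergraphs that can be peeled almost up to the latter threshold. His construction starts peeling at a boundary, which the offsets in R1 rule out. Coupled codes on a circle are normally started by a deliberate trigger [7], and Kasai [8] studies threshold saturation started from a bounded region in several dimensions. In the game no region can be singled out. A link between smearing and spatial coupling was conjectured in [1].

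Several of our tools are borrowed. Riordan [9] constructs the core of a random graph from a local property that reproduces itself. We follow that plan, but must allow shapes that create many short cycles. Our rank bound uses the interpolation method [10]. Our construction combines a potential function as in [11], a translated comparison profile as in [12], and growth from rare droplets as in bootstrap percolation [13].

### 1.2 Main Results and Organization of the Paper

We determine the optimal load over all strategies for winning when $d=3$, and for almost winning when $d\ge3$. The two answers differ at $d=3$. Shapes confined to small windows allow chance fluctuations to start a peeling wave, but they also put some pairs of colors on identical bins. We show that three-ball shapes spread out enough to avoid such pairs cannot start a wave.

Section 2 states both theorems and proves the impossibility results. Section 3 analyzes the optimal strategy for almost winning. Section 4 lists open problems. The more technical proofs are in the appendices.

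## 2 Main Results

Let $\psi(p)=p+(1-p)\ln(1-p)$, with $\psi(1)=1$, and set
$$
c_d^\triangle=\min_{0<p<1}\frac{-\ln(1-p)}{d\,p^{d-1}},\qquad c_d^*=\min_{0<p\le1}\frac{\psi(p)}{p^d}.
$$
These are the peeling and XORSAT thresholds of the fully random hypergraph. For example, $c_3^\triangle\approx0.8185$ and $c_3^*\approx0.9179$.

**Definition 1.** In the *planar smearing ensemble* of width $W$, the shapes are independent uniform $d$-subsets of
$$\{x+\lfloor\sqrt M\rfloor y:\ x,y\in\mathbb Z,\ |x|,|y|\le W\}.$$
This set consists of $2W+1$ runs of consecutive bins.

**Theorem 1.** *Let $d=3$, $n/K\to\infty$ and $K/M\to c$. If $c<c_3^\triangle$, the fully random strategy wins. If $c>c_3^\triangle$, no strategy wins.*

**Theorem 2.** *Let $d\ge3$ be fixed, $n/K\to\infty$ and $K/M\to c$. If $c<c_d^*$, planar smearing almost wins, provided $W\to\infty$ slowly enough. If $c>c_d^*$, every strategy leaves $\Omega(K)$ active colors in expectation.*

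The first assertion of Theorem 1 is the known result of [2]. We prove the other three.

A *placement* is a color together with an offset. A *stopping set* is a nonempty family of present placements that covers no bin exactly once. Peeling never removes a member of a stopping set.

We use three standard facts. The first two concern increasing events of finitely many independent bits [14].

- **Harris's inequality.** Increasing events are positively correlated, and so are their complements.
- **The BK inequality.** The probability that increasing events occur on disjoint sets of bits is at most the product of their probabilities.
- **Domination [15].** For site processes on $\mathbb Z^2$ with a fixed range of dependence, if each site is open with probability tending uniformly to one, then the processes dominate independent ones with density tending to one. In particular, the origin lies in an infinite open cluster with probability tending to one.

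### 2.1 Structure of Winning Strategies ($d=3$)

Given a list of shapes and $u\ne0$, let $\kappa(u)$ be $1/M$ times the number of placements containing both $0$ and $u$. The first lemma says that a winning strategy can keep at most two of a color's three balls close together.

**Lemma 1.** *Suppose that a strategy with $d=3$ wins at load $c$. Fix $0<c'<c$ and $R>1$. Along a subsequence of $M$ there are a constant $\delta>0$, symmetric sets $D\subset\mathbb Z_M$, and deterministic lists of $\lfloor c'M\rfloor+1$ shapes such that:*

1. *with independent uniform offsets, the list is peeled completely with probability tending to one;*
2. *$\max_u\kappa(u)\to0$;*
3. *$|D|=O(M^\delta)$, and $\kappa(u)\le M^{-R\delta}$ for $u\notin D$;*
4. *in each shape, at most one pair of bins has its difference in $D$.*

*Proof.* See Appendix A.1.

### 2.2 Density Evolution on Blocks ($d=3$)

Assume for a contradiction that some strategy wins at a load $c>c_3^\triangle$. Fix $c'$ with $c_3^\triangle<c'<\min(c,1)$, and put $f(p)=1-e^{-3c'p^2}$.

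The function $-\ln(1-p)/p^2$ is strictly convex and diverges at both ends of $(0,1)$. Hence $f(p)>p$ on an interval $(p_-,p_+)$, and $f(p)<p$ on $(p_+,1]$. Choose $p_-<\theta<\theta'<p_+$ and let $\eta=1-\theta/\theta'$.

The iterates $f^t(\theta)$ and $f^t(1)$ both converge to $p_+$. We can therefore fix positive integers $t,\ell$ with
$$
\theta'':=p_+-\frac{3\,(f^t(1)-f^t(\theta))}{\eta^2}>\theta',\qquad
\ell\cdot\min\{1-e^{-c'\theta^2},\,f(\theta)-\theta\}\ge1. \tag{1}
$$
Set $r=t+\ell$ and apply Lemma 1 with $R=4r+1$.

Put one color aside and condition on its placement $e_0$. For the other colors we first use the *product model*, in which every placement is present independently with probability $1/M$. We return to the game in Section 2.3.

**Definition 2.** A *port* $x=(e,Z)$ is a placement $e$ with a nonempty set $Z$ of its bins. We write $|x|=|Z|$. The *block* of $x$ is a forest grown breadth first from the bins of $Z$, which have depth zero, as follows.

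To *scan* a bin $v$, go through the placements containing $v$ in a fixed order. Skip $e$ and every placement with a second bin already in the block, and query the rest. A placement found present is attached to $v$ as an *edge*, and its other two bins become children of $v$. A child $v'$ is *near* if $v'-v\in D$, and *far* otherwise. Each edge has at most one near child.

- If $v$ has depth less than $t$, both children are scanned.
- Otherwise the far children are not scanned. Together with the edge they form a port, called an *exit*. The near child, if any, is scanned unless it has depth $r$.

Suppose that each exit is declared open or closed. A scanned bin is *held* if, for some edge attached to it, the exit (if any) is open and all children outside the exit are held. Near children of depth $r$ are not held. The port $x$ is *open* if all bins of $Z$ are held.

The *$h$-tree* of $x$ consists of its block, the blocks of its exits, and so on for $h$ levels. In the *ideal* $h$-tree, every block reads a fresh independent copy of the product model.

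**Table 2.** Notation for density evolution on blocks.

| Symbol | Meaning |
|---|---|
| $\Phi_x(y)$ | Probability, given the block, that $x$ is closed when its exits $x'$ are closed independently with probabilities $y_{x'}$ |
| $Y_h(x)$ | Probability, given the $h$-tree, that $x$ is closed when the last-level exits $x'$ are open independently with probabilities $\theta^{\lvert x'\rvert}$ |

When a block has $s$ bins, the placements skipped in a scan have total probability at most $1/M+s\max\kappa$. Along a further subsequence, the block therefore converges in total variation, uniformly in $x$, to $|x|$ independent Poisson trees. In these trees a scanned bin has Poisson$(\lambda_1)$ edges with a near child and Poisson$(\lambda_2)$ edges without one. Here $\lambda_1+\lambda_2=3c'$, and part 4 of Lemma 1 gives $\lambda_2\ge c'$.

Let the exits of one such tree be open independently with probabilities at least $\theta^{|x'|}$. For $1\le i\le\ell$, a scanned bin of depth $r-i$ is held with probability at least $q_i$, where
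$$
q_0=0,\qquad q_{i+1}=g(q_i),\qquad g(q)=1-\exp(-\lambda_2\theta^2-\lambda_1\theta q).
$$
The exponent is linear in $q$ because an edge has at most one near child. This is the essential use of $d=3$.

It follows that $g$ is concave. Also $g(0)\ge1-e^{-c'\theta^2}$ and $g(\theta)=f(\theta)$. On $[0,\theta]$, therefore, $g(q)-q$ is at least the minimum in (1), and so $q_\ell\ge\theta$. Thus the root is held with probability at least $f^t(\theta)$.

Stacking blocks turns this constant probability into a constant probability of near certainty.

**Lemma 2.** *For large $M$, every port $x$ and every $h\ge1$, the ideal $h$-tree satisfies*
$$
P\big(Y_h(x)\le\eta^{2^h}\big)\ge(\theta')^{|x|}.
$$

*Proof.* Label the exits of a block in either of two ways:

- (i) $y_{x'}=1-\theta^{|x'|}$;
- (ii) independently, $y_{x'}=\eta$ with probability $(\theta')^{|x'|}$, and $y_{x'}=1$ otherwise.

In both cases, after averaging over the labels, exits are open independently with probabilities at least $\theta^{|x'|}$.

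In one Poisson tree, let $F$ be the probability, given the tree and labels, that the root is not held. Let $E$ be the event that the root would be held if all bins of depth $t$ were held. The root can be held only on $E$, and $P(E)=f^t(1)\ge p_+$. Hence $\mathbb E[F\mathbf 1_E]\le f^t(1)-f^t(\theta)$. Markov's inequality gives $P(F\le\eta^2/3)\ge\theta''$. Since $|x|\le3$,
$$
P\big(\Phi_x(y)\le\eta^2\big)\ge(\theta'')^{|x|}-o(1)\ge(\theta')^{|x|}. \tag{2}
$$
With labels (i), this is the case $h=1$.

For the induction step put $s=2^h$. Given the first block, the events $Y_h(x')\le\eta^s$ at its exits are independent, with probabilities at least $(\theta')^{|x'|}$. We can thus couple them with labels (ii) so that $Y_h(x')\le y_{x'}^s$ at every exit. Then
$$
Y_{h+1}(x)\le\Phi_x(y^s)\le\Phi_x(y)^s.
$$
For the last inequality, note that the closed set under $y^s$ is the intersection of $s$ independent closed sets under $y$. If the intersection closes $x$, each of them does. Now apply (2). ∎

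### 2.3 From Blocks to a Stopping Set

Let $h$ be the least integer with $\eta^{2^h}\le M^{-3}$, and let $N=7^{hr}$. Then $h=O(\log\log M)$ and $N=M^{o(1)}$. A scan finds at most three edges on average, so an ideal $h$-tree has $O(6^{hr})=o(N)$ edges on average. From now on we abandon a tree once it has $N$ edges.

Measure distances in the Cayley graph of $\mathbb Z_M$ generated by $D$. The *anchors* of an $h$-tree are its root set $Z$ and, for each edge, the set of its far children. Anchors arising at different places in a tree count as distinct.

Call a port *good* if its $h$-tree, read from the actual hypergraph, has fewer than $N$ edges, has its anchors pairwise more than $4r$ apart, and has $Y_h\le M^{-3}$. A good port *extends* if it is open when its good last-level exits are declared open and the others closed.

**Lemma 3.** *In the product model, for large $M$ and uniformly over ports $x$,*
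$$
P(x\text{ is good})\ge\theta^{|x|},\qquad P(x\text{ is good but does not extend})\le M^{-3+o(1)}.
$$

*Proof.* See Appendix A.2.

*Proof of Theorem 1.* We first transfer Lemma 3 to the game, where each color has exactly one placement. Both events are decided by a search with at most $s=M^{o(1)}$ scans and at most $s$ edges found. Fix a transcript of this search. It queries $m\le3s$ distinct placements of any one color.

- If none is present, that color contributes $1-m/M$ to the probability of the transcript in the game. In the product model it contributes $(1-1/M)^m$, which is no smaller.
- If one is present, the contributions are $1/M$ and $M^{-1}(1-1/M)^{m-1}$.
- If several are present, the transcript is impossible in the game.

The likelihood ratio is therefore at most $(1-1/M)^{-3s^2}=1+o(1)$. So the second bound of Lemma 3 holds in the game, and the first holds up to $o(1)$.

There are $O(M^2)$ ports. Hence, with probability at least $\theta^3-o(1)$, the port formed by $e_0$ and all three of its bins is good, and every good port extends.

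On this event, start from that port. Choose an edge that holds each root bin, then edges that hold its children, and continue down to good last-level exits. Repeat from every good port reached. Let $\mathcal F$ consist of $e_0$ and all edges chosen.

A chosen edge shares its parent bin with the different edge by which that bin was reached. It shares each child with the edge chosen there. Each bin of $e_0$ also lies in a chosen edge. So $\mathcal F$ is a stopping set, contradicting part 1 of Lemma 1. ∎

### 2.4 Lower Bound on the Number of Bins for Every $d$

We now prove the second assertion of Theorem 2. Represent each placement by its incidence vector in $\mathbb F_2^M$. Every removed color has a bin shared with no color removed later. Hence the number of removed colors is at most the rank of the active vectors.

Condition on the $n$ shapes. Replace the active colors by Poisson$(cM)$ independent uniform draws, each with its own offset. Among $K$ draws the expected number of repeats is at most $K^2/n=o(M)$, so this changes the expected rank by $o(M)$. All placements now have independent Poisson multiplicities.

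Let $c>c_d^*$, and let $q$ minimize $U(p)=\psi(p)-cp^d$ on $[0,1]$. Then $U(q)<0$. Since $U'(p)\to\infty$ as $p\to1$, the minimizer is interior, and
$$\xi:=cdq^{d-1}=-\ln(1-q).$$

For $s\in[0,1]$, multiply the placement intensities by $s$, and add each unit vector with Poisson intensity $(1-s)\xi$. Write $Ma(s)$ for the expected rank. By translation invariance, every unit vector lies in the span with the same probability $p_s$. These events are increasing, so by Harris's inequality any placement lies in the span with probability at least $p_s^d$.

The derivative with respect to a Poisson intensity is the expected effect of adding one vector. Therefore
$$
a'(s)\le c(1-p_s^d)-\xi(1-p_s)\le c(1-q^d)-\xi(1-q),
$$
because the middle expression is concave in $p_s$ and stationary at $q$. Since $a(0)=1-e^{-\xi}=q$, integration gives $a(1)\le c+U(q)$. In expectation, at least $(|U(q)|-o(1))M$ colors remain. ∎

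## 3 Connections to Spatial Coupling

We now prove the first assertion of Theorem 2. Fix $c<c_1<c_2<c_d^*$, and note that $c_d^*\le1$. Write $\Lambda_\rho=\{v\in\mathbb Z^2:\|v\|_\infty\le\rho\}$ and $w=|\Lambda_W|$.

The map $(x,y)\mapsto x+\lfloor\sqrt M\rfloor y$ is injective modulo $M$ on any fixed box once $M$ is large. For fixed $W$, planar smearing therefore converges locally to a hypergraph $H$ on $\mathbb Z^2$. In $H$, each point $z$ is the center of Poisson$(c)$ edges, each a uniform $d$-subset of $z+\Lambda_W$.

The edges of $H$ that survive every finite number of parallel peeling rounds form its *core*, which is empty or a stopping set. It is enough to prove
$$
P(\text{the core covers the origin})\to0\qquad(W\to\infty). \tag{3}
$$
Indeed, survival for a fixed number of rounds is a local event. So the limit superior, as $M\to\infty$, of the expected fraction of colors left is at most $1/(cd)$ times the expected number of core edges at the origin. The degree of the origin is Poisson$(cd)$, so (3) and Cauchy–Schwarz make this bound tend to zero. A diagonal argument then allows $W\to\infty$ slowly.

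Let $Ap(v)$ be the average of $p$ over $v+\Lambda_W$, and define the spatially coupled density evolution operator
$$
T_ap=1-\exp\big(-a\,d\,A[(Ap)^{d-1}]\big).
$$
Although $H$ has short cycles, this operator bounds the probability of finding certain trees in it.

Fix a radius $\rho$. A bin $v$ has a *witness* of depth $0$ if $v\notin\Lambda_\rho$. A witness of depth $i+1$ at $v$ is an edge through $v$ together with witnesses of depth $i$ at its other bins, with no $d$-set used twice. Let $p_i(v)$ be the probability that $v$ has a witness of depth $i$.

Let $\mu_e$ be the intensity of the $d$-set $e$, and put $\pi_e=\prod_{u\in e\setminus v}p_i(u)$. By the BK inequality, a witness of depth $i+1$ starting with $e$ exists with probability at most $(1-e^{-\mu_e})\pi_e\le1-e^{-\mu_e\pi_e}$. Harris's inequality then gives
$$p_{i+1}(v)\le1-\exp\Big(-\sum_{e\ni v}\mu_e\pi_e\Big).$$
Summing over centers,
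$$
\sum_{e\ni v}\mu_e\pi_e\le\frac{c\,w^d}{\binom wd(d-1)!}\,A[(Ap_i)^{d-1}](v).
$$
The prefactor tends to $cd$. Hence, for large $W$,
$$
p_{i+1}\le T_{c_1}p_i. \tag{4}
$$

The next lemma provides a bounded droplet that this recurrence can move in every direction.

**Lemma 4.** *There are constants $S$ and $\gamma>0$ such that for every $W\ge1$ some $\varphi:\mathbb Z^2\to[0,1]$ equals $1$ outside $\Lambda_{SW}$, has $\min\varphi\le1/(2d)$, and satisfies*
$$T_{c_1}\varphi\le\varphi(\cdot-y)\quad\text{whenever }\|y\|_\infty\le\gamma W.$$

*Proof.* See Appendix B.1.

**Lemma 5.** *Let $k=\lceil\log_2(4\log_2W)\rceil$ and $\rho=kW$. There is an event $G$, with $P(G)\to1$, on which every stopping set that avoids $\Lambda_\rho$ also avoids $\Lambda_{3\rho}$. It depends only on edges centered in $\Lambda_{C\rho}$, where $C$ does not depend on $W$.*

*Proof.* See Appendix B.2.

*Proof of (3).* Partition the plane into tiles $2\rho a+[-\rho,\rho)^2$, for $a\in\mathbb Z^2$, and assign each edge to the tile containing its center. A tile has no edges with probability $\pi=e^{-4c\rho^2}$.

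Generate $H$ in two steps. First sample each tile conditioned on having an edge, obtaining $H^+$. Then erase each tile independently with probability $\pi$.

Call $a$ open if $H^+$ satisfies the translate of $G$ by $2\rho a$. This depends on a bounded number of tiles. Since $\pi\to0$, it has probability tending to one. By domination, the origin belongs to an infinite open cluster with probability tending to one.

The erasures are independent of $H^+$, and $\pi>0$. So, almost surely, an infinite cluster contains a site $a$ whose own tile and eight surrounding tiles are all erased. The core of $H$ then avoids $2\rho a+\Lambda_\rho$.

If the core is nonempty, it is also a stopping set of $H^+$. By Lemma 5, whenever it avoids the box of an open site, it avoids the boxes of the neighboring sites. Following an open path from $a$ shows that it avoids the origin. This proves (3) and completes the proof of Theorem 2. ∎

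## 4 Conclusions and Future Work

With three balls, no choice of shapes improves on the fully random threshold for complete recovery. If a vanishing fraction of colors may remain, then for every $d\ge3$ the best load is exactly the one reached by spatial coupling, even though the game has no boundary. This gives a precise form to the link conjectured in [1].

Two questions are left. The first is the optimal load for complete recovery at a given $d\ge4$. It lies between $c_d^\triangle$ and $c_d^*$, but the argument of Section 2.2 does not apply, since shapes may then contain rigid smears and several near children.

The second is the rate of convergence in Theorem 2. Our proof waits for an empty square, whose probability is at most exponentially small in $W^2$. It gives no guarantee at practical sizes.

## Appendix A: Proofs for Three Balls

### A.1 Proof of Lemma 1

Group the shapes into translation classes. Let $N_\sigma$ be the number of active colors in class $\sigma$, and put $Q=\sum_\sigma\binom{N_\sigma}2$. Two colors on the same three bins form a stopping set. By the birthday bound, the probability of winning, given the active shapes, is at most $e^{-Q/M}$. Hence $Q/M\to0$ in probability.

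Fix $\varepsilon>0$, and suppose that some difference $u$ occurs in at least $\varepsilon n$ of the $n$ shapes. These shapes are translates of sets $\{0,u,z\}$, so they lie in at most $M$ classes. We can therefore find $M$ disjoint groups of $\lfloor\varepsilon n/(2M)\rfloor$ colors, each group within one class.

Because $n/K\to\infty$, the number of active colors in a group converges to Poisson$(\varepsilon c/2)$. It is at least two with probability at least some $\beta>0$. The number of groups for which this happens is at most $\min(M,Q)$ and has mean at least $\beta M$. So $Q\ge\beta M/2$ with conditional probability at least $\beta/2$.

It follows that such a difference exists with probability $o(1)$. When there is none, Hoeffding's inequality for sampling without replacement and a union bound show that, with high probability, each difference occurs in at most $2\varepsilon K$ active shapes. Thus $\max\kappa\to0$ in probability.

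We may now fix lists of $K$ active shapes for which the winning probability tends to one, $Q=o(M)$, and $\max\kappa\to0$. Deleting colors preserves these properties.

Let $\delta_i=R^{-i}/4$ for $1\le i\le I$, where $I$ is a large constant. The intervals $(M^{-R\delta_i},M^{-\delta_i}]$ are disjoint, and $\sum_u\kappa(u)=6K/M$. For some $i$, therefore, at most $6K/I$ colors have a difference $u$ with $\kappa(u)$ in the $i$th interval. Pass to a subsequence on which $i$ is constant, and set
$$\delta=\delta_i,\qquad D=\{u:\kappa(u)>M^{-\delta}\}.$$
Then $|D|=O(M^\delta)$, and deleting those colors gives part 3.

A shape that violates part 4 is a translate of $\{0,u,u'\}$ with $u,u'\in D$. Since $N_\sigma\le1+\binom{N_\sigma}2$, there are at most $|D|^2+Q=o(M)$ such colors. Delete them too. For $I$ large, more than $c'M+1$ colors remain, and we discard the surplus. ∎

### A.2 Proof of Lemma 3

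Condition on the $h$-tree of $x$, and suppose that $x$ is good. Let $x_1,\dots,x_m$ be its last-level exits, so that $m\le N$.

**The coupling.** Grow an $h$-tree from each $x_i$, one block at a time. Answer a query from the actual hypergraph if that placement has never been queried, counting the queries of the conditioned tree. Otherwise use a fresh coin of bias $1/M$.

No block queries a placement twice, so the new trees are independent ideal trees. Let $E_i$ be the event that the $i$th has fewer than $N$ edges and has $Y_h\le M^{-3}$. These events are independent, and Lemma 2 gives
$$P(E_i)\ge(\theta')^{|x_i|}-o(1)\ge\theta^{|x_i|}.$$

**Few trees interact.** Call a new edge, and its anchor, *unlucky* if that anchor is within distance $4r$ of an earlier anchor in any of the trees, including the conditioned one. The root of tree $i$ is identified with the corresponding anchor of the conditioned tree.

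There are $M^{o(1)}$ scans and anchors in all. A ball of radius $4r$ has $O(M^{4r\delta})$ bins. In one scan, the placements having a specified far child have total probability at most $M^{-R\delta}$. Since $R=4r+1$, all queries that could give an unlucky edge have total probability at most $M^{-\delta+o(1)}$.

This bound applies again after each unlucky edge. With $b=\lceil4/\delta\rceil$, the probability of $b$ or more unlucky edges is therefore at most $M^{-4+o(1)}$.

Call tree $i$ *spoiled* if one of its anchors, possibly its root, is unlucky or lies within $2r$ of an unlucky anchor. Anchors that are not unlucky are pairwise more than $4r$ apart, so each bin is within $2r$ of at most one of them. An unlucky anchor has at most two bins. Fewer than $b$ unlucky edges thus spoil at most $3b$ trees. Each anchor of an unspoiled tree is more than $2r$ from every other anchor.

**Unspoiled trees agree with the actual hypergraph.** Assign roots and far children to their own anchors, and each near child to the anchor of its parent. Every bin is within $r$ of its anchor. Bins scanned in different blocks have different anchors.

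Suppose that an unspoiled tree uses a fresh coin for a placement $e$ while scanning $v$. The first query of $e$ was made at a bin $v'$ of an earlier block and received the true answer. The anchors $a$ of $v$ and $a'$ of $v'$ are more than $2r$ apart, so $v\ne v'$.

If the true answer was "present", then $v$ became a child of $v'$. It was not a near child, since that would put it within $r$ of $a'$. So it lies in the anchor created by $e$. That anchor is within $r$ of $a$ and must be $a$ itself. But then $a$ is the root of the current block and $e$ is the placement of its port, which the block never queries.

If the fresh coin says "present", then $v'$ becomes a child of $v$. Then either $a$ or the newly created anchor is within $2r$ of $a'$, which is also impossible.

Both answers are therefore "absent", and the tree is the actual $h$-tree of $x_i$. It has no unlucky edge, so its anchors are pairwise more than $4r$ apart. Thus $x_i$ is good whenever $E_i$ holds and tree $i$ is unspoiled.

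**Conclusion.** Thin the events $E_i$ to obtain a random set $O$ containing each $i$ independently with probability exactly $\theta^{|x_i|}$. Suppose that $x$ does not extend and that there are fewer than $b$ unlucky edges. Then, for some $J$ with $|J|\le3b$, opening only the exits in $O\setminus J$ leaves $x$ closed.

For fixed $J$, the set $O\setminus J$ has the law of $O$ conditioned to avoid $J$. So this event has probability at most $(1-\theta)^{-3b}Y_h(x)$. The total failure probability is at most
$$
M^{-4+o(1)}+(N+1)^{3b}(1-\theta)^{-3b}M^{-3}=M^{-3+o(1)}.
$$

For the first assertion of the lemma, use the same coupling for a single tree rooted at $x$, with no conditioning. With probability $1-o(1)$ it has no unlucky edge. Hence $P(x\text{ is good})\ge(\theta')^{|x|}-o(1)\ge\theta^{|x|}$. ∎

## Appendix B: Proofs for Planar Smearing

### B.1 Proof of Lemma 4

For an integer $S$, let $\Omega=\Lambda_{SW}$ and $\Omega^+=\Lambda_{(S+1)W}$. For functions $p:\mathbb Z^2\to[0,1]$ equal to $1$ outside $\Omega$, define
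$$
\mathcal E(p)=\sum_{v\in\Omega^+}\big[\psi(p(v))-c_2(Ap(v))^d\big].
$$
Start from $p=0$ on $\Omega$, and repeatedly replace $p$ by $T_{c_2}p$ on $\Omega$. The iterates increase to a limit $\varphi$, which satisfies $\varphi\ge T_{c_2}\varphi$ everywhere.

**The minimum is small.** If $p'$ agrees with $p$ outside $\Omega$, convexity of $z^d$ and symmetry of $A$ give
$$
\mathcal E(p')-\mathcal E(p)\le\sum_{\Omega}\Big[\psi(p')-\psi(p)-c_2d\,A[(Ap)^{d-1}]\,(p'-p)\Big].
$$
The function $\psi$ is convex, with derivative $-\ln(1-z)$. Each summand is therefore minimized at $p'=T_{c_2}p$, and is nonpositive there. So the iteration does not increase $\mathcal E$, and
$$\mathcal E(\varphi)\le|\Omega^+\setminus\Omega|\le2|\Omega^+|/S.$$

On the other hand, $\psi\circ\varphi$ and $A(\psi\circ\varphi)$ have the same sum over $\Omega^+$. Jensen's inequality and the definition of $c_d^*$ give $A(\psi\circ\varphi)\ge\psi(A\varphi)\ge c_d^*(A\varphi)^d$. Hence
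$$
\mathcal E(\varphi)\ge(c_d^*-c_2)\,|\Omega^+|\,(\min\varphi)^d.
$$
For a large constant $S$, the two bounds force $\min\varphi\le1/(2d)$.

**The minimum is bounded away from zero.** Suppose that $\varphi\ge a$ outside $\Lambda_s$, where $s\ge0$. Then $A\varphi\ge a/2$ there. If $\|v\|_\infty>s-W/2$, at least one sixth of $v+\Lambda_W$ lies outside $\Lambda_s$. Thus
$$\varphi(v)\ge1-\exp\big(-c_2d(a/2)^{d-1}/6\big).$$
Starting from $s=SW$ and $a=1$, after $2S+1$ steps we obtain $\varphi\ge m$ everywhere, with $m>0$ independent of $W$.

**Translation.** Let $g=A[(A\varphi)^{d-1}]$, so $g\ge m^{d-1}$. Since $g$ is a window average of a function with values in $[0,1]$, we have $|g(v)-g(v-y)|\le\|y\|_\infty/W$. Put $\gamma=(c_2-c_1)m^{d-1}$. For $\|y\|_\infty\le\gamma W$ we get $c_1g(v)\le c_2g(v-y)$, and therefore
$$T_{c_1}\varphi(v)\le T_{c_2}\varphi(v-y)\le\varphi(v-y).\qquad∎$$

### B.2 Proof of Lemma 5

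Take $W$ large enough that $k\ge\max(S,2)$ and $\lfloor\gamma W\rfloor\ge\gamma W/2$. Then $p_0\le\varphi$. By (4), Lemma 4 and induction,
$$p_j\le\varphi(\cdot-y)\quad\text{for all }\|y\|_\infty\le j\lfloor\gamma W\rfloor.$$
For $j=\lceil14k/\gamma\rceil$, this gives $p_j\le1/(2d)$ on $\Lambda_{6\rho}$.

If $p_i\le a$ on $\Lambda_s$, then (4) gives $p_{i+1}\le da^2$ on $\Lambda_{s-2W}$. Hence, for $\tau=j+k=O(k)$,
$$
p_\tau\le2^{-2^k}\le W^{-4}\quad\text{on }\Lambda_{4\rho}.
$$

Let $G$ be the event that both of the following hold:

- (a) No bin of $\Lambda_{4\rho}$ has a witness of depth $\tau$.
- (b) For each $v\in\Lambda_{3\rho}$, the bin–edge incidence graph of the edges reached from $v$ by paths of at most $\tau+1$ edges has at most one cycle.

This event depends only on edges centered within $O(\rho+\tau W)=O(\rho)$ of the origin. Condition (a) fails with probability at most $W^{-2+o(1)}$.

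For (b), all degrees in the relevant region are at most $\log W$, except with probability $o(1)$. Explore breadth first from $v$, stopping if a larger degree appears. Since $\tau=O(\log\log W)$, the search sees $W^{o(1)}$ bins.

Edges through two specified bins have total intensity $O(W^{-2})$, and edges through three have total intensity $O(W^{-4})$. Two cycles require either two edges that each return to a bin already seen, or one edge that returns to two such bins. This has probability at most $W^{-4+o(1)}$. A union bound over the $W^{2+o(1)}$ choices of $v$ shows that $P(G)\to1$.

Finally, suppose that $G$ holds and that a stopping set $\mathcal F$ avoids $\Lambda_\rho$ but has an edge $e$ through some $v\in\Lambda_{3\rho}$. Consider the incidence graph in (b), and delete the node $e$. There was at most one cycle, and $e$ has $d\ge3$ bins. So some bin $u$ of $e$ lies in a component that is a tree and contains no other bin of $e$.

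At $u$, choose an edge of $\mathcal F$ other than $e$. At each of its other bins choose a further edge of $\mathcal F$, and continue for $\tau$ levels. These choices are possible because $\mathcal F$ is a stopping set. They are distinct $d$-sets because the component is a tree, and all their bins lie outside $\Lambda_\rho$. We have found a witness of depth $\tau$ at $u\in\Lambda_{4\rho}$, contradicting (a). ∎
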